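# Graph-based Semi-supervised Learning: A Sharp Bound on the Slowdown from Restarting at the Labels

Claude

*Autonomous unpublished manuscript*

This paper has three parts: 1) *Technical Proofs:* a convergence rate for the Markov chain of Fang et al. (2014), and for any reversible chain with one row replaced; 2) *Additional Discussion:* consequences and earlier work; 3) *Extremal Examples:* graphs showing that the rate is optimal, including its constant.

Fang et al. obtain the distribution $p(X|Y=y)$ from a random walk that is sent back to the labeled points of class $y$ whenever it meets any labeled point. They observe that this generative formulation looks symmetric to a discriminative one, essentially the harmonic iteration of Zhu et al. (2003). However, the restarts destroy reversibility. We ask *how much more slowly the generative chain can converge than the harmonic iteration.*

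The answer depends only on how rare the class is. Suppose the harmonic iteration converges at rate $\lambda$ and gives the class total mass $p_y$. Over all graphs and labeled sets, the worst rate of the undamped generative chain is

$$\big(16\pi^2+o(1)\big)\,\frac{\lambda}{\ln^2(1/p_y)}\qquad (p_y\to0).$$

The same rate holds for the $L_1$ error, with a prefactor independent of the graph.

## 1 Technical Proofs

Let $W$ be the symmetric, nonnegative weight matrix of a finite connected graph on $\mathcal X$, with zero diagonal. We identify the point $x_i$ with its index $i$. Put $Z_i\triangleq\sum_jW_{ij}$ and $m_i\triangleq Z_i/\sum_jZ_j$. The labeled points form $\mathcal L$, and $\mathcal U\triangleq\mathcal X\setminus\mathcal L$ is nonempty.

Fix a class $y$ with $p(y|x_k)>0$ for some $k\in\mathcal L$. Let $\theta_y$ be the distribution on $\mathcal L$ with $\theta_{yk}\propto p(y|x_k)Z_k$. For a damping parameter $\alpha\in[0,1)$, the chain $\mathcal C$ of Fang et al. has transition matrix

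$$P=(1-\alpha)P^0+\alpha\mathbf 1\theta_y,\qquad P^0_{ji}=\begin{cases}W_{ji}/Z_j& i\in\mathcal U\\ \theta_{yi}\sum_{k\in\mathcal L}W_{jk}/Z_j& i\in\mathcal L.\end{cases}\tag{1}$$

Its stationary distribution is $\pi_y$. Without a subscript, $\pi$ is the usual constant.

The harmonic solution $h$ equals $p(y|x_k)$ on $\mathcal L$ and satisfies $h_i=\sum_jW_{ij}h_j/Z_i$ on $\mathcal U$. The *class mass* is $p_y\triangleq\sum_im_ih_i$. The harmonic iteration multiplies its error by $(W_{ij}/Z_i)_{i,j\in\mathcal U}$, and we write $1-\lambda$ for the spectral radius of this matrix.

Since $\mathcal C$ can be periodic, we study $\theta_ye^{t(P-I)}$, the average of the power iterates with Poisson weights of mean $t$. The *gap* of a generator $Q$ is the least real part of a nonzero eigenvalue of $-Q$. We write $\operatorname{gap}(\mathcal C)$ for the gap of $P-I$.

### 1.1 Restarted Walks

DEFINITION 1 (RESTARTED WALK): A *restarted walk* is a continuous-time chain with generator $Q$ on a finite set $\mathcal U\cup\{\star\}$, with two properties.

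(a) The state $\star$ is reachable from every state.

(b) There are weights $m_i>0$ with $\sum_{i\in\mathcal U}m_i\le1$ and $m_iQ_{ij}=m_jQ_{ji}$, $\forall i,j\in\mathcal U$.

The rates out of $\star$ are arbitrary. The walk is *$\ell$-bounded* if its stationary distribution $\rho$ satisfies $g_i\triangleq\rho_i/m_i\le e^\ell$, $\forall i\in\mathcal U$. ■

By (a), $\rho$ is unique and $\rho_\star>0$. Let $\langle u,v\rangle\triangleq\sum_{i\in\mathcal U}m_iu_iv_i$, and let $A$ be the restriction of $-Q$ to $\mathcal U$. Then $A$ is self-adjoint and positive definite in $L_2(m)$. We denote its least eigenvalue by $\lambda$. Stationarity of $\rho$ is equivalent to

$$m_i(Ag)_i=\rho_\star Q_{\star i},\qquad\forall i\in\mathcal U.\tag{2}$$

For a starting state $i$, put $\operatorname{err}_i(t)\triangleq\|\delta_ie^{tQ}-\rho\|_1$, which is nonincreasing in $t$.

PROPOSITION 1 (REDUCTION): Merge $\mathcal L$ into one state $\star$. For distinct $i,j\in\mathcal U$, set

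$$Q_{ij}=\frac{W_{ij}}{Z_i},\qquad Q_{i\star}=\sum_{k\in\mathcal L}\frac{W_{ik}}{Z_i},\qquad Q_{\star i}=\sum_{k\in\mathcal L}\theta_{yk}\frac{W_{ki}}{Z_k}.\tag{3}$$

(a) This is a restarted walk, it is $\ln(1/p_y)$-bounded, and the two definitions of $\lambda$ agree.

(b) The nonzero eigenvalues of $I-P$ are the numbers $\alpha+(1-\alpha)z$, for $z$ a nonzero eigenvalue of $-Q$, together with $|\mathcal L|-1$ copies of $1$.

(c) $\|\theta_ye^{t(P-I)}-\pi_y\|_1\le2e^{-\alpha t}\operatorname{err}_\star((1-\alpha)t)$. For $\alpha=0$, the left side equals $\operatorname{err}_\star(t)$. ■

PROOF:

(a) Definition 1 holds because $W$ is connected and symmetric. Also $I-A$ is the matrix of the harmonic iteration. The harmonic equations give $m_i(Ah)_i=\big(\sum_{k\in\mathcal L}m_kh_k\big)Q_{\star i}$. By Eq. 2, $g=h/p_y\le1/p_y$.

(b) Consider the row vectors that are proportional to $\theta_y$ on $\mathcal L$. This subspace has codimension $|\mathcal L|-1$ and contains every row of $P^0$. Merging $\mathcal L$ is an $L_1$ isometry on it, and turns $P^0-I$ into $Q$. This proves (b) and (c) for $\alpha=0$. For general $\alpha$, $P$ acts as $(1-\alpha)P^0$ on row vectors of sum zero.

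(c) Let $\alpha>0$ and $\nu_s\triangleq\theta_ye^{(1-\alpha)s(P^0-I)}$. By Eq. 1, the process is reset to $\theta_y$ at rate $\alpha$. Its law at time $t$ is therefore $\int_0^\infty\alpha e^{-\alpha s}\nu_{\min(s,t)}\,ds$. This differs from its limit $\pi_y$ by $\int_t^\infty\alpha e^{-\alpha s}(\nu_t-\nu_s)\,ds$, and the bound follows. ■

### 1.2 Return Time

The next three propositions concern an arbitrary $\ell$-bounded restarted walk. A slow mode of such a walk is an oscillation, caused by returns to $\star$ at nearly regular intervals. Proposition 2 limits the period of the oscillation, and Proposition 3 limits the number of periods it can survive.

PROPOSITION 2 (RETURN TIME): Let $T$ be the time to reach $\star$ from the initial distribution $\rho$.

(a) $T$ has an atom $\rho_\star$ at $0$, and the nonincreasing density $\langle Ag,e^{-tA}\mathbf 1\rangle$ on $(0,\infty)$.

(b) For every $\epsilon\in(0,1/2]$,

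$$\Pr(T>t)\le\exp\big(\epsilon\ell-4\epsilon(1-\epsilon)\lambda t\big).\tag{4}$$

■

PROOF: Let $v\triangleq e^{-tA}\mathbf 1$. Then $v_i$ is the probability of avoiding $\star$ up to time $t$ from $i$, and $\Pr(T>t)=\langle g,v\rangle$.

(a) Differentiation gives the density. It is nonincreasing because $v$ is nonincreasing in $t$ and $Ag\ge0$ by Eq. 2.

(b) Let $q=1/\epsilon$. For $0\le b\le a$, the Cauchy–Schwarz inequality applied to $\int_b^as^{q/2-1}ds$ gives

$$(a^{q-1}-b^{q-1})(a-b)\ge4\epsilon(1-\epsilon)(a^{q/2}-b^{q/2})^2.\tag{5}$$

Hence

$$\begin{aligned}-\frac1q\frac d{dt}\langle\mathbf 1,v^q\rangle&\overset1=\langle v^{q-1},Av\rangle\\&\overset2\ge4\epsilon(1-\epsilon)\langle v^{q/2},Av^{q/2}\rangle\\&\overset3\ge4\epsilon(1-\epsilon)\lambda\langle\mathbf 1,v^q\rangle.\end{aligned}\tag{6}$$

Step 2 writes the form as a sum over edges, with $v_\star=0$, and applies Eq. 5 to each edge. Step 3 is the definition of $\lambda$. At $t=0$ we have $\langle\mathbf 1,v^q\rangle\le1$. Finally, Jensen's inequality gives $\langle g,v\rangle\le\langle g,v^q\rangle^{\epsilon}\le e^{\epsilon\ell}\langle\mathbf 1,v^q\rangle^{\epsilon}$. ■

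### 1.3 Oscillation Analysis

For $\eta\ge0$ and complex $z\notin[\lambda,\infty)$, define

$$u_z\triangleq(A-z)^{-1}A\mathbf 1,\qquad\psi_\eta(z)\triangleq\rho_\star+\langle g+\eta\mathbf 1,u_z\rangle,\qquad\psi\triangleq\psi_0.\tag{7}$$

The parameter $\eta$ is needed because $g$ has no lower bound. Let $r(t)\triangleq(e^{tQ})_{\star\star}/\rho_\star$ and $R(z)\triangleq\int_0^\infty e^{zt}r(t)\,dt$. This integral converges for $\operatorname{Re}z<0$. It extends to a rational function that is $O(1/|z|)$ at infinity.

PROPOSITION 3 (OSCILLATION):

(a) $\psi(z)=\mathbb E[e^{zT}]$ for $\operatorname{Re}z<\lambda$, and $R(z)=-1/(z\psi(z))$. Moreover, $B\psi(-B)$ is nondecreasing in $B>0$.

(b) Let $\eta>0$ and $2\pi K=4+\ln(1+e^\ell/\eta)$. Then $-(K+\mathrm i)z\psi_\eta(z)$ has positive real part on the half-plane $\operatorname{Im}z>K\operatorname{Re}z$. ■

PROOF: Put $G=g+\eta\mathbf 1$. Let $Q^\eta$ be $Q$ with the rates out of $\star$ replaced by $m_i(AG)_i/\rho_\star$. These rates are nonnegative, since $(A\mathbf 1)_i=Q_{i\star}$. As in Eq. 2, the measure $\rho^\eta$ with mass $\rho_\star$ at $\star$ and $m_iG_i$ at $i$ is invariant for $Q^\eta$.

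Extend $u=u_z$ by $u_\star=1$. Then $(-Q^\eta-z)u$ vanishes on $\mathcal U$, while

$$\rho_\star\big((-Q^\eta-z)u\big)_\star=\langle AG,\mathbf 1-u\rangle-z\rho_\star=-z\psi_\eta(z).\tag{8}$$

The last equality uses $A(\mathbf 1-u)=-zu$.

(a) The first claim follows by integrating $e^{zt}$ against the law in Proposition 2(a). For the second, take $\eta=0$, apply $(-Q-z)^{-1}$ to the vector just computed, and read off the entry at $\star$. For the third, Eq. 8 gives $B\psi(-B)=B\rho_\star+\langle Ag,\mathbf 1-u_{-B}\rangle$. Each entry of $u_{-B}$ is the Laplace transform of a hitting time, so it decreases with $B$.

(b) Define the flows $F_{ij}=\rho^\eta_iQ^\eta_{ij}$ for $i\ne j$, and the net currents $J_{ij}=(F_{ij}-F_{ji})_+$. Let $E\triangleq\sum_i\rho_i^\eta\bar u_i(-Q^\eta u)_i$, where the sum includes $\star$. Inflow equals outflow at every state, so

$$\operatorname{Re}E=\frac12\sum_{i\ne j}F_{ij}|u_i-u_j|^2,\qquad\operatorname{Im}E=-\sum_{i\ne j}J_{ij}\operatorname{Im}(\bar u_iu_j).\tag{9}$$

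Give each edge with $J_{ij}>0$ the length $s_{ij}=2J_{ij}/(F_{ij}+F_{ji})\le2$. If both ends lie in $\mathcal U$, then $G_i>G_j$ and

$$s_{ij}=\frac{2(G_i-G_j)}{G_i+G_j}\le\ln\frac{G_i}{G_j}.\tag{10}$$

Decompose the circulation $J$ into simple directed cycles $O$ with weights $J_O>0$. Each cycle consists of two edges at $\star$ and a path along which $G$ decreases. Since $\eta\le G\le e^\ell+\eta$, each cycle has length at most $2\pi K$. Therefore

$$\begin{aligned}|\operatorname{Im}E|&\overset1\le\sum_OJ_O\Big|\sum_{ij\in O}\operatorname{Im}(\bar u_iu_j)\Big|\\&\overset2\le\sum_O\frac{J_O}{2\pi}\Big(\sum_{ij\in O}|u_i-u_j|\Big)^2\\&\overset3\le K\sum_OJ_O\sum_{ij\in O}\frac{|u_i-u_j|^2}{s_{ij}}\quad\overset4\le K\operatorname{Re}E.\end{aligned}\tag{11}$$

In step 1, the inner sum is twice the signed area of the polygon traced by $u$. Step 2 is the isoperimetric inequality $4\pi|\text{area}|\le\text{length}^2$, which also holds for self-intersecting closed polygons. Step 3 is Cauchy–Schwarz. Step 4 uses $J_{ij}/s_{ij}=(F_{ij}+F_{ji})/2$.

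Eq. 11 gives $\operatorname{Re}[(K+\mathrm i)E]\ge0$. By Eq. 8, $-z\psi_\eta(z)=E-z\sum_i\rho_i^\eta|u_i|^2$. The claim follows because $\operatorname{Re}[-(K+\mathrm i)z]=\operatorname{Im}z-K\operatorname{Re}z>0$. ■

### 1.4 Convergence Analysis

PROPOSITION 4 (CONVERGENCE): For every $\beta\in[1/2,1)$ there are constants $\ell_0$ and $C$, depending only on $\beta$, with the following property. Take any $\ell$-bounded restarted walk with $\ell\ge\ell_0$, and put

$$\gamma\triangleq16\pi^2\beta^2\,\lambda/\ell^2.\tag{12}$$

Then the gap is at least $\gamma$, and $\forall t\ge0$, $\forall i\in\mathcal U$,

$$\operatorname{err}_\star(t)\le Ce^{-\gamma t},\qquad\operatorname{err}_i(t)\le C\,m_i^{-\gamma/(2\lambda)}e^{-\gamma t}.\tag{13}$$

■

PROOF: Throughout, $c$ and $C$ are positive constants depending only on $\beta$, and $\ell$ is large in terms of $\beta$.

Rescale time so that $\lambda=\ell/4$. With $b_0\triangleq2\pi\beta$, we then have $\gamma=b_0^2/\ell$. Taking $\epsilon=\ell^{-1/2}$ in Eq. 4 gives

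$$\Pr(T>t)\le\exp\big(\sqrt\ell-(\sqrt\ell-1)t\big).\tag{14}$$

In particular, $\mathbb E[e^{2T}]\le C$.

Write $z=a+\mathrm ib$, and let $\Gamma$ be the contour $a=\gamma\max\{1,\sqrt{|b|/b_0}\}$, oriented upward. We will show that $0$ is the only pole of $R$ on or to the left of $\Gamma$, and we will bound $R'$ along $\Gamma$. There are no poles with $a<0$. By conjugation, it suffices to treat $b\ge0$.

*Low frequencies.* Let $0\le b\le b_0$ and $0\le a\le\gamma$. By Proposition 2(a), the law of $T$ restricted to $[0,\beta^{-1/2}]$ is a mixture of uniform laws on intervals $[0,s]$ with $0\le s\le\beta^{-1/2}$. By Eq. 14, this restriction has mass $1-o(1)$ as $\ell\to\infty$.

The uniform law on $[0,s]$ has Fourier transform $e^{\mathrm i\phi}\sin\phi/\phi$, where $\phi=bs/2\in[0,\pi\sqrt\beta]$. On this range,

$$\operatorname{Re}\Big[e^{-\mathrm i\pi\sqrt\beta/2}\,e^{\mathrm i\phi}\,\frac{\sin\phi}\phi\Big]\ge\cos\frac{\pi\sqrt\beta}2\cdot\frac{\sin(\pi\sqrt\beta)}{\pi\sqrt\beta}>0.\tag{15}$$

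Averaging gives $|\psi(\mathrm ib)|\ge c$. Since $|\psi'(z)|\le\mathbb E[Te^T]\le C$ and $\gamma=o(1)$, we get $|\psi(z)|\ge c$ on the whole rectangle. So $R$ has no pole there except $0$, and $|R'(z)|\le C/|z|^2$. Consequently,

$$\int_{\Gamma\cap\{|b|\le b_0\}}|R'|\,|dz|\le C/\gamma.\tag{16}$$

*High frequencies.* Fix an integer $n\ge0$, and set

$$B=2^nb_0,\qquad K=\frac{2^{n/2}\ell}{2\pi\sqrt\beta},\qquad\eta=\frac{e^\ell}{e^{2\pi K-4}-1}.\tag{17}$$

These values of $K$ and $\eta$ satisfy the relation in Proposition 3(b). Because $\ell\le2\pi\sqrt\beta K$, we have $\eta\le Ce^{-cK}$. Also $1\le B\le CK^2$, and $K$ is large uniformly in $n$.

Let $D$ be the region between the imaginary axis and $\Gamma$ with $B\le b\le2B$. Let $\Gamma_n$ be the part of $\Gamma$ in $D$. On $D$ we have $Ka\le\sqrt\beta\,b$. Thus $D$ lies in the half-plane $b>Ka$, and the distance $d(z)$ to the boundary of that half-plane satisfies

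$$cB/K\le d(z)\le2B/K,\qquad\forall z\in D.\tag{18}$$

Let $D^+$ be the union of the discs of radius $d(z)/2$ about the points $z\in D$. On $D^+$ we have $|z|\le4B$, $b\ge B/2$ and $d(z)\ge cB/K$. The reference point $-B$ also lies in the half-plane, with $B/2\le d(-B)\le B$.

Put $\omega=(K+\mathrm i)/|K+\mathrm i|$ and $M(z)=-\omega z\psi_\eta(z)$. By Proposition 3(b), both $M$ and $1/M$ have positive real part on the half-plane. By Proposition 3(a),

$$B\psi_\eta(-B)\ge B\psi(-B)\ge\psi(-1)\ge e^{-\mathbb E[T]}\ge c.\tag{19}$$

Hence $\operatorname{Re}M(-B)\ge c$ and $\operatorname{Re}(1/M(-B))\le C$.

We use the Herglotz representation. Every positive harmonic function $v$ on the half-plane has the form

$$\frac{v(z)}{d(z)}=\sigma_\infty+\int\frac{d\sigma(\xi)}{|z-\xi|^2},\tag{20}$$

where $\sigma_\infty\ge0$ and $\sigma$ is a positive measure on the boundary line.

First apply Eq. 20 to $v=\operatorname{Re}M$. For $z\in D^+$ and $\xi$ on the boundary, $|z-\xi|\le|B+\xi|+5B\le11|B+\xi|$. Comparing $z$ with $-B$ therefore gives $|M(z)|\ge c/K$ on $D^+$.

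We can now remove $\eta$. The spectral theorem gives $|\langle\mathbf 1,u_z\rangle|\le\sup_{x>0}|x/(x-z)|\le|z|/b\le8$ on $D^+$. Thus

$$|z\psi(z)+M(z)/\omega|\le32\eta B\le CK^2e^{-cK}.\tag{21}$$

For large $K$ this is far below $c/K$. So $R$ has no pole in $D^+$, and $|R-\omega/M|\le CK^4e^{-cK}$ there. Cauchy's estimate then gives

$$|R'-\omega(1/M)'|\le CK^5e^{-cK}/B\quad\text{on }D.\tag{22}$$

Next apply Eq. 20 to $v=\operatorname{Re}(1/M)$. On $\Gamma_n$ we have $|dz|\le2\,db$ and $|z-\xi|\ge\max\{cB/K,\,|b-\operatorname{Im}\xi|\}$. Hence $\int_{\Gamma_n}|z-\xi|^{-2}|dz|$ is at most $CK/B$ for every boundary point $\xi$. It is also at most $CB/|\xi|^2$ when $|\xi|\ge8B$. Together these bounds give

$$\int_{\Gamma_n}\frac{|dz|}{|z-\xi|^2}\le\frac{CKB}{|B+\xi|^2}.\tag{23}$$

It follows that

$$\begin{aligned}\int_{\Gamma_n}|R'|\,|dz|&\overset1\le C+\int_{\Gamma_n}|(1/M)'|\,|dz|\\&\overset2\le C+\int_{\Gamma_n}\frac{v(z)}{d(z)}\,|dz|\\&\overset3\le C+CKB\,\frac{v(-B)}{d(-B)}\quad\overset4\le\frac{C\,2^{n/2}}\gamma.\end{aligned}\tag{24}$$

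Step 1 is Eq. 22. Step 2 is the Schwarz–Pick lemma for maps between half-planes. Step 3 combines Eq. 20 and 23. Step 4 uses $v(-B)\le C$, $d(-B)\ge B/2$ and Eq. 17.

*Inversion.* The function $r(t)$ is minus the sum of the residues of $e^{-tz}R(z)$. The pole at $0$ contributes $1$, because $\psi(0)=1$. All other poles lie to the right of $\Gamma$. Closing the contour to the right and integrating by parts,

$$r(t)-1=\frac1{2\pi\mathrm i}\int_\Gamma e^{-tz}R(z)\,dz=\frac1{2\pi\mathrm it}\int_\Gamma e^{-tz}R'(z)\,dz.\tag{25}$$

On $\Gamma_n$ we have $a\ge2^{n/2}\gamma$. By Eq. 16 and 24, whenever $\gamma t\ge1$,

$$|r(t)-1|\le\frac C{\gamma t}\sum_{n\ge0}2^{n/2}e^{-2^{n/2}\gamma t}\le Ce^{-\gamma t}.\tag{26}$$

Set $r(t)=0$ for $t<0$. Since $r\ge0$, the bound $(1-r(t))_+\le Ce^{-\gamma t}$ holds for every real $t$.

*The whole distribution.* Let $\mu_t=\delta_\star e^{tQ}$, and let $w_i(s)=m_i(e^{-sA}Ag)_i\ge0$. Decomposing at the last exit from $\star$ and using Eq. 2,

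$$\mu_t(i)=\int_0^\infty r(t-s)\,w_i(s)\,ds,\qquad\rho_i=\int_0^\infty w_i(s)\,ds,\qquad\forall i\in\mathcal U.\tag{27}$$

Moreover, $\mu_t(\star)=\rho_\star r(t)$, and $\sum_iw_i$ is the density of $T$. Summing the positive parts of $\rho-\mu_t$ over all states gives

$$\tfrac12\operatorname{err}_\star(t)\le\mathbb E\big[(1-r(t-T))_+\big]\le Ce^{-\gamma t}\,\mathbb E[e^{\gamma T}]\le Ce^{-\gamma t}.\tag{28}$$

Now let $T_i$ be the time to reach $\star$ from $i$. The strong Markov property gives $\operatorname{err}_i(t)\le Ce^{-\gamma t}\,\mathbb E[e^{\gamma T_i}]$. We have $\Pr(T_i>t)=(e^{-tA}\mathbf 1)_i\le m_i^{-1/2}e^{-\lambda t}$, and $\gamma\le\lambda/2$ for large $\ell$. Hence $\mathbb E[e^{\gamma T_i}]\le2m_i^{-\gamma/(2\lambda)}$, which proves Eq. 13.

Every row of $e^{tQ}$ thus converges at rate at least $\gamma$, so the gap is at least $\gamma$. ■

### 1.5 Rate of the Generative Chain

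PROPOSITION 5 (RATE): Fix $\beta\in[1/2,1)$, and let $\ell=\max\{\ell_0,\ln(1/p_y)\}$. For every graph, every labeled set and every $\alpha\in[0,1)$,

$$\operatorname{gap}(\mathcal C)\ge\gamma_\alpha\triangleq\alpha+(1-\alpha)\frac{16\pi^2\beta^2\lambda}{\ell^2},\qquad\big\|\theta_ye^{t(P-I)}-\pi_y\big\|_1\le Ce^{-\gamma_\alpha t},\tag{29}$$

where $\ell_0$ and $C$ depend only on $\beta$. ■

PROOF: The walk in Eq. 3 is $\ell$-bounded by Proposition 1(a). Apply Proposition 4 to it, and transfer the conclusions by Proposition 1(b) and (c). The extra eigenvalues equal to $1$ do not affect the bound, since $\gamma\le\lambda\le1$. ■

## 2 Additional Discussion

The discriminative constraints of Fang et al. can be iterated at rate $\alpha+(1-\alpha)\lambda$. Eq. 29 is the generative counterpart. For classes whose mass is bounded below, the generative chain loses at most a constant factor, on every graph.

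For rare classes the two formulations separate. Take $\alpha=0$, and start the Poisson-averaged harmonic iteration from zero. Its error is $e^{-tA}h$, whose $L_1(m)$ norm divided by $p_y$ is exactly $\Pr(T>t)$. By Eq. 4, it reaches any fixed relative accuracy by time $(1+o(1))\ell/(4\lambda)$. The generative chain needs time $O(\ell^2/\lambda)$, and Section 3 shows that it can need that much.

Proposition 4 also applies outside learning. Take any irreducible reversible chain with stationary distribution $m$, and replace the rates out of one state arbitrarily. The result is $\ln(1/m_{\min})$-bounded, where $m_{\min}=\min_im_i$. Its gap is therefore at least $(16\pi^2-o(1))\lambda/\ln^2(1/m_{\min})$ as $m_{\min}\to0$, where $\lambda$ is the decay rate of the chain killed at that state. By Eq. 13, it mixes from every state in time $O(\ln^2(1/m_{\min})/\lambda)$.

The bound previously available for $\mathcal C$ is $\operatorname{gap}(\mathcal C)\ge\alpha$, by the PageRank argument of Haveliwala & Kamvar (2003), which we used in Proposition 1(b). It ignores the graph and vanishes with the damping. Perturbation theory (Cho & Meyer, 2001; Thiede et al., 2015), including the theory for changes to a few rows (Como & Fagnani, 2015), controls how the stationary distribution moves. It does not give the rate of the perturbed chain.

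The closest earlier work concerns diffusions that jump back into a domain on hitting its boundary (Grigorescu & Kang, 2002). Ben-Ari & Pinsky (2007) compared the gap of such a process with the principal Dirichlet eigenvalue, which is our $\lambda$. The gap is at least $\lambda$ for Brownian motion on an interval (Leung et al., 2008). Kolb & Wübker (2011) showed that a large drift can make it an arbitrarily small fraction of $\lambda$, and the example in Section 3 is a discrete relative of theirs. We know of no earlier bound that quantifies this loss uniformly over all reversible chains and restart distributions. Propositions 4 and 6 do so for finite chains, and show that constant drift is asymptotically the worst case.

Three ingredients of the proof come from elsewhere. Eq. 5 is the Stroock–Varopoulos inequality (Varopoulos, 1985). Using a monotone density to locate the zeros of a transform goes back to Pólya (1918). The cycle and area argument in Eq. 11 is due to Ohga et al. (2023), who used it to bound coherent oscillations by the largest cycle affinity, following a conjecture of Barato & Seifert (2017).

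That last argument alone does not give our result. It bounds only the ratio of the imaginary part of an eigenvalue to its real part. It also depends on the full range of $\ln g$, which the class mass does not control. Our proof supplies the missing lower bound on the frequency. It then lifts $g$ by a different amount $\eta$ at each frequency scale, and uses positivity in a half-plane to remove the lift and to obtain a constant prefactor.

We have not computed $\ell_0$ or $C$. The constant $16\pi^2$ is asymptotic, and the exact worst case for a fixed class mass remains open.

## 3 Extremal Examples

We test the analysis on graphs whose spectra can be computed exactly. By Proposition 1(b), it is enough to take $\alpha=0$.

### 3.1 Effect of class mass

PROPOSITION 6 (SHARPNESS): For $p\in(0,1)$, let $\Lambda(p)$ be the infimum of $\operatorname{gap}(\mathcal C)/\lambda$ over all graphs and labeled sets with $p_y\ge p$. Then

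$$\Lambda(p)\le\frac{16\pi^2}{\ln^2(1/p)+4\pi^2},\qquad\lim_{p\to0}\Lambda(p)\ln^2(1/p)=16\pi^2.\tag{30}$$

The upper bound is approached by trees with three labeled points and deterministic labels. On these trees, $\|\theta_ye^{t(P-I)}-\pi_y\|_1\ge e^{-t\operatorname{gap}(\mathcal C)}$ for all $t\ge0$. ■

PROOF: Let $\ell=\ln(1/p)$, $N\ge4$ and $q=e^{\ell/N}$. Take a path $x_0,\dots,x_{N-1}$ with $W_{i,i+1}=q^i$. Attach two leaves to $x_{N-1}$, with weights $q^{-1}$ and $q^{N-1}-q^{-1}$. Label $x_0$ and the first leaf with $y$, and label the second leaf with another class.

Substitution shows that $h_i=q^{-i}$ on the path. Summing over all points gives $\sum_iZ_ih_i=N(1+q^{-1})$ and $\sum_iZ_i=2(q^N-1)/(q-1)$. Hence

$$p_y=\frac{N\sinh(\ell/N)}{e^\ell-1}>\frac{\ell}{e^\ell-1}>e^{-\ell}=p.\tag{31}$$

The merged walk of Eq. 3 runs on the cycle $\star,x_1,\dots,x_{N-1}$. From every state, including $\star$, it steps forward at rate $q/(1+q)$ and backward at rate $1/(1+q)$. So $Q$ is circulant, and $A$ is tridiagonal with constant diagonals. Their eigenvalues give

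$$\operatorname{gap}(\mathcal C)=1-\cos\frac{2\pi}N,\qquad\lambda=1-\frac{\cos(\pi/N)}{\cosh(\ell/(2N))}.\tag{32}$$

As $N\to\infty$, the ratio tends to $2\pi^2/(\pi^2/2+\ell^2/8)$, which is the upper bound in Eq. 30. Proposition 5 with $\beta\to1$ then gives the limit.

Finally, the function $k\mapsto e^{2\pi\mathrm ik/N}$ on the cycle is an eigenfunction of modulus one and stationary mean zero. Its expectation at time $t$ has modulus $e^{-t\operatorname{gap}(\mathcal C)}$, which is therefore a lower bound on the $L_1$ error. ■

### 3.2 Effect of the kernel and of averaging

Fang et al. use the Gaussian weights $\exp(-\|x_i-x_j\|^2/2\sigma^2)$. Restricting to these weights does not change Eq. 30, provided the dimension is unrestricted. Give every missing edge of the tree a tiny positive weight, which changes $p_y$, $\lambda$ and the gap arbitrarily little. For large $H$, the numbers $H-2\sigma^2\ln W_{ij}$, $i\ne j$, are the squared edge lengths of a nearly regular simplex. The Gaussian weights on its vertices are proportional to $W$, so they define the same chain.

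Some averaging of the iterates is also necessary. For even $N$, the chain of Section 3.1 has period two, and its plain power iterates from $\theta_y$ do not converge. With damping, they converge at exactly the geometric ratio $1-\alpha$, whatever the value of $\lambda$.

## References

Barato, Andre C. and Seifert, Udo. Coherence of biochemical oscillations is bounded by driving force and network topology. *Physical Review E*, 95:062409, 2017.

Ben-Ari, Iddo and Pinsky, Ross G. Spectral analysis of a family of second-order elliptic operators with nonlocal boundary condition indexed by a probability measure. *Journal of Functional Analysis*, 251(1):122–140, 2007.

Cho, Grace E. and Meyer, Carl D. Comparison of perturbation bounds for the stationary distribution of a Markov chain. *Linear Algebra and its Applications*, 335:137–150, 2001.

Como, Giacomo and Fagnani, Fabio. Robustness of large-scale stochastic matrices to localized perturbations. *IEEE Transactions on Network Science and Engineering*, 2015. arXiv:1309.0158.

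Fang, Yuan, Chang, Kevin Chen-Chuan, and Lauw, Hady W. Graph-based semi-supervised learning: Realizing pointwise smoothness probabilistically. In *ICML*, 2014. With supplementary material.

Grigorescu, Ilie and Kang, Min. Brownian motion on the figure eight. *Journal of Theoretical Probability*, 15:817–844, 2002.

Haveliwala, Taher H. and Kamvar, Sepandar D. The second eigenvalue of the Google matrix. Technical report, Stanford University, 2003.

Kolb, Martin and Wübker, Achim. Spectral analysis of diffusions with jump boundary. *Journal of Functional Analysis*, 261(7):1992–2012, 2011.

Leung, Yuk J., Li, Wenbo V., and Rakesh. Spectral analysis of Brownian motion with jump boundary. *Proceedings of the American Mathematical Society*, 136:4427–4436, 2008.

Ohga, Naruo, Ito, Sosuke, and Kolchinsky, Artemy. Thermodynamic bound on the asymmetry of cross-correlations. *Physical Review Letters*, 131:077101, 2023.

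Pólya, George. Über die Nullstellen gewisser ganzer Funktionen. *Mathematische Zeitschrift*, 2:352–383, 1918.

Thiede, Erik, Van Koten, Brian, and Weare, Jonathan. Sharp entrywise perturbation bounds for Markov chains. *SIAM Journal on Matrix Analysis and Applications*, 2015. arXiv:1410.1431.

Varopoulos, Nicholas Th. Hardy–Littlewood theory for semigroups. *Journal of Functional Analysis*, 63(2):240–260, 1985.

Zhu, Xiaojin, Ghahramani, Zoubin, and Lafferty, John. Semi-supervised learning using Gaussian fields and harmonic functions. In *ICML*, pp. 912–919, 2003.
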